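# AlgaeDICE: A Proof from One Tangent Line

Claude

*Autonomous unpublished manuscript*

## Abstract

When a policy must be improved from logged data, its return and its policy gradient are expectations under a distribution that cannot be sampled. The AlgaeDICE theorem of Nachum et al. (2019b) recovers both, for an $f$-regularized return, from an objective that involves only off-policy data. Existing derivations use a change of variables or convex duality. We give a direct proof. By the flow equation, the off-policy objective equals the regularized return plus the mean of a scalar gap, and the gap vanishes exactly when a tangent line is horizontal. This gives the optimal value, both optimizers, and the exchange of min and max. Applied to two policies, it also gives the gradient. The argument covers continuous spaces and the undiscounted setting.

## 1 Introduction

Reinforcement learning (RL) often has to work from a fixed log of transitions produced by unknown policies. This is awkward for policy gradient methods (Sutton et al., 2000), whose updates are averages over the visitations of the policy being trained.

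AlgaeDICE (Nachum et al., 2019b) addresses this mismatch by subtracting from the return an $f$-divergence between the policy's visitations and the data. Its main theorem says that this regularized return is the value of an off-policy saddle-point problem, solved by a $Q$-function and a density ratio. Moreover, once these variables are optimized, the gradient in the policy is the on-policy policy gradient.

The known proofs find the solution by transforming the problem. The original proof substitutes the Bellman residual for the optimization variable, solves the resulting variational problem, and inverts the derivative of a convex conjugate to return to the original variables. It then calls on a minimax theorem and on Danskin's theorem. The shorter derivation of Nachum and Dai (2020) applies Fenchel–Rockafellar duality to a constrained program over visitations.

In this work, we subtract the claimed optimal value from the objective and inspect the remainder. Two facts suffice: the flow equation, and the fact that a differentiable concave function of one real variable is maximal exactly where its derivative vanishes. We need no change of variables, no interchange of supremum and expectation, and no duality, minimax, envelope or policy gradient theorem.

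Our Theorems 1–3 are the off-policy formulation, the gradient formula and the saddle-point theorem of Nachum et al. (2019b). Appendix A.1 gives the undiscounted version. One constant in the original statement is too small for some $f$, and Section 4 corrects it.

## 2 Background

Let $\langle S,A,r,T,\mu_0\rangle$ be a Markov decision process with standard Borel state and action spaces and discount $\gamma\in[0,1)$. All functions are measurable. For a policy $\pi$, write

$$P_\pi\nu(s,a):=\mathbb E_{s'\sim T(s,a),\,a'\sim\pi(s')}[\nu(s',a')],\qquad \mathcal B_\pi\nu:=r+\gamma P_\pi\nu,$$

and let $\mu_0\pi$ be the law of the first state-action pair. The visitation distribution is $d^\pi:=(1-\gamma)\sum_{t\ge0}\gamma^t(\mu_0\pi)P_\pi^t$. Separating the term $t=0$ gives the *flow equation*

$$d^\pi=(1-\gamma)\mu_0\pi+\gamma\, d^\pi P_\pi. \tag{1}$$

Let $d^{\mathcal D}$ be the distribution of the data and $\mathbb E_{\mathcal D}$ its expectation.

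**Assumption 1 (Bounded rewards).** $|r|\le R_{\max}$.

**Assumption 2 (Bounded ratio).** $d^\pi$ has a density $w=w_{\pi/\mathcal D}$ with respect to $d^{\mathcal D}$, and $0\le w\le W_{\max}$. In discrete spaces we set $w=0$ where $d^{\mathcal D}=0$.

**Assumption 3 (Regularizer).** The function $f:\mathbb R\to\mathbb R$ is convex and continuously differentiable. Its conjugate $f_*(x):=\sup_z\{zx-f(z)\}$ is differentiable at each point of $f'([0,W_{\max}])$.

These follow from the original assumptions, where the range of $f_*'$ contains $[0,W_{\max}]$, since $f_*'(x)=z$ forces $x=f'(z)$.

Fix $\alpha>0$ and write $\delta_\nu:=\mathcal B_\pi\nu-\nu$. The regularized return, the Primal AlgaeDICE objective and the Fenchel AlgaeDICE objective are

$$
\begin{aligned}
J_f(\pi)&:=\mathbb E_{d^\pi}[r]-\alpha D_f(d^\pi\|d^{\mathcal D})=\mathbb E_{\mathcal D}[wr-\alpha f(w)],\\
J(\pi,\nu)&:=(1-\gamma)\mathbb E_{\mu_0\pi}[\nu]+\alpha\,\mathbb E_{\mathcal D}[f_*(\delta_\nu/\alpha)],\\
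L(\nu,\zeta;\pi)&:=(1-\gamma)\mathbb E_{\mu_0\pi}[\nu]+\mathbb E_{\mathcal D}[\zeta\delta_\nu-\alpha f(\zeta)].
\end{aligned}
$$

Throughout, $\nu:S\times A\to\mathbb R$ is bounded, and $\zeta:S\times A\to\mathbb R$ is any function for which the last expectation exists, possibly with an infinite value. Every $d^{\mathcal D}$-integrable $\zeta$ qualifies.

Finally, the modified reward $\tilde r:=r-\alpha f'(w)$ is bounded, so it has a bounded $Q$-function

$$\tilde Q_\pi:=\sum_{t\ge0}\gamma^tP_\pi^t\,\tilde r=\tilde r+\gamma P_\pi\tilde Q_\pi. \tag{2}$$

## 3 AlgaeDICE via a Tangent Line

### 3.1 The Off-Policy Objective as Return Plus Gap

At each state-action pair, consider the concave function of one real variable

$$g_\nu(z):=z\,\delta_\nu-\alpha f(z).$$

By the definition of $f_*$, its supremum is $\alpha f_*(\delta_\nu/\alpha)$. Integrating $\nu$ against the flow equation gives

$$(1-\gamma)\mathbb E_{\mu_0\pi}[\nu]=\mathbb E_{d^\pi}[\nu-\gamma P_\pi\nu]=\mathbb E_{\mathcal D}[w(r-\delta_\nu)]=J_f(\pi)-\mathbb E_{\mathcal D}[g_\nu(w)].$$

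The two objectives are therefore

$$J(\pi,\nu)=J_f(\pi)+\mathbb E_{\mathcal D}\big[\sup\nolimits_z g_\nu(z)-g_\nu(w)\big], \tag{3}$$

$$L(\nu,\zeta;\pi)=J_f(\pi)+\mathbb E_{\mathcal D}\big[g_\nu(\zeta)-g_\nu(w)\big]. \tag{4}$$

Now $w$ maximizes $g_\nu$ exactly when $g_\nu'(w)=\delta_\nu-\alpha f'(w)$ vanishes, that is, when

$$\nu=-\alpha f'(w)+\mathcal B_\pi\nu. \tag{5}$$

By (2), $\tilde Q_\pi$ solves this equation. Since the integrand in (3) is nonnegative and vanishes exactly where (5) holds, we have proved the first theorem.

**Theorem 1 (Primal AlgaeDICE).** *Under Assumptions 1–3,*

$$\min_\nu J(\pi,\nu)=\mathbb E_{d^\pi}[r]-\alpha D_f(d^\pi\|d^{\mathcal D}).$$

*The minimizers are exactly the functions satisfying (5) $d^{\mathcal D}$-almost everywhere, and $\tilde Q_\pi$ is one of them. In particular, the two sides define the same maximization problem over any class of policies satisfying Assumption 2.*

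In the same way, (4) shows that for any such minimizer $\nu^*$ and all $\nu,\zeta$,

$$L(\nu^*,\zeta;\pi)\ \le\ J_f(\pi)\ =\ L(\nu,w;\pi). \tag{6}$$

**Remark (uniqueness).** Every minimizer $\nu^*$ equals $\tilde Q_\pi$ $d^\pi$-a.e. Indeed, $u=\nu^*-\tilde Q_\pi$ satisfies $u=\gamma P_\pi u$ $d^\pi$-a.e., and $\gamma d^\pi P_\pi\le d^\pi$ by (1). Hence the $d^\pi$-essential supremum $M$ of $|u|$ satisfies $M\le\gamma M$, so $M=0$.

### 3.2 Policy Gradient by Comparing Two Policies

Let $\bar\pi$ be a second policy satisfying Assumption 2, with ratio $\bar w$, and put

$$\Delta\nu(s):=\mathbb E_{a\sim\bar\pi(s)}[\nu(s,a)]-\mathbb E_{a\sim\pi(s)}[\nu(s,a)].$$

The policy enters $L$ only through the first action and the next action. Hence

$$L(\nu,w;\bar\pi)-L(\nu,w;\pi)=(1-\gamma)\mathbb E_{\mu_0}[\Delta\nu]+\gamma\,\mathbb E_{(s,a)\sim d^\pi,\,s'\sim T(s,a)}[\Delta\nu(s')]=\mathbb E_{d^\pi}[\Delta\nu], \tag{7}$$

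where the last step is (1) again.

Take $\nu=\tilde Q_{\bar\pi}$. By (6), the left side of (7) is at most $J_f(\bar\pi)-J_f(\pi)$. Exchanging the two policies gives a bound in the other direction, so

$$\mathbb E_{d^\pi}[\Delta\tilde Q_{\bar\pi}]\ \le\ J_f(\bar\pi)-J_f(\pi)\ \le\ \mathbb E_{d^{\bar\pi}}[\Delta\tilde Q_\pi]. \tag{8}$$

Now let $\bar\pi=\pi_\theta$ be differentiable in $\theta\in\mathbb R^k$ at $0$, with $\pi_0=\pi$. Suppose for the moment that $S\times A$ is finite. Then

$$\Delta\nu(s)=\theta\cdot\mathbb E_{a\sim\pi(s)}[\nu\,\nabla\log\pi]+o(|\theta|)\,\|\nu\|_\infty .$$

Also $d^{\pi_\theta}\to d^\pi$ and $\tilde Q_{\pi_\theta}\to\tilde Q_\pi$, because both are uniformly convergent series whose terms are continuous at $\theta=0$. So both ends of (8) equal $\theta\cdot\mathbb E_{d^\pi}[\tilde Q_\pi\nabla\log\pi]+o(|\theta|)$, which identifies the gradient of $J_f$.

The gradient is the same if we hold the auxiliary variables fixed at $\nu^*$ and $w$. For $L$, this follows from (7) and the uniqueness remark. The function $\theta\mapsto J(\pi_\theta,\nu^*)$ is differentiable at $0$ by the chain rule. By Theorem 1 it lies above $J_f(\pi_\theta)$ and touches it at $0$, so the two gradients agree.

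Appendix A specifies what a differentiable policy means in general spaces and checks the same limits there. This gives the second theorem.

**Theorem 2 (Policy gradient).** *Let $\pi_\theta$ be differentiable at $0$, with $\pi_0=\pi$, and let Assumptions 1–3 hold for all $\theta$ near $0$ with a common $W_{\max}$. Then*

$$\nabla_\theta\min_\nu J(\pi_\theta,\nu)\Big|_{\theta=0}=\mathbb E_{(s,a)\sim d^\pi}\big[\tilde Q_\pi(s,a)\,\nabla\log\pi(a|s)\big].$$

*For any minimizer $\nu^*$ of $J(\pi,\cdot)$, this is also the gradient at $0$ of $J(\pi_\theta,\nu^*)$ and of $L(\nu^*,w;\pi_\theta)$.*

## 4 A Saddle-Point View of AlgaeDICE

Relation (6) says that $(\nu^*,w)$ is a saddle point of $L$. It remains one on any smaller domain that contains it, so the function classes below need be neither convex nor compact. The proof in Appendix A only adds the cases of equality.

**Theorem 3 (Fenchel AlgaeDICE).** *Under Assumptions 1–3, let $\nu^*$ satisfy (5) $d^{\mathcal D}$-a.e.; for example, $\nu^*=\tilde Q_\pi$. For any function classes $\mathcal H\ni\nu^*$ and $\mathcal F\ni w$,*

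$$\min_{\nu\in\mathcal H}\sup_{\zeta\in\mathcal F}L(\nu,\zeta;\pi)=\max_{\zeta\in\mathcal F}\inf_{\nu\in\mathcal H}L(\nu,\zeta;\pi)=L(\nu^*,w;\pi)=\mathbb E_{d^\pi}[r]-\alpha D_f(d^\pi\|d^{\mathcal D}).$$

*Moreover, up to $d^{\mathcal D}$-null sets:*

1. *$\zeta^*=w$ is the only maximizer of $L(\nu^*,\cdot\,;\pi)$ and the only solution of the max-min problem.*
2. *If $\mathcal F$ contains all bounded functions, the solutions of the min-max problem are exactly the $\nu\in\mathcal H$ with $\nu=-\alpha f'(w)+\mathcal B_\pi\nu$.*

**Remark (the range of $\nu$).** Since $f'$ is nondecreasing,

$$|\tilde r|\le C:=R_{\max}+|\alpha|\max\{|f'(0)|,|f'(W_{\max})|\}.$$

By (2), we may therefore take $\mathcal H$ to be all functions with values in $[-\frac{C}{1-\gamma},\frac{C}{1-\gamma}]$.

Nachum et al. (2019b) use the constant $R_{\max}+|\alpha|f'(W_{\max})$. It equals $C$ when $|f'(0)|\le f'(W_{\max})$, as it does for the regularizers in their experiments. Theorem 3 applies to their range whenever that range contains the stated solution, but this can fail.

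For example, take one state, two actions, $\gamma=0$, $r=R_{\max}=0$, $\alpha=1$ and $f(z)=\frac12(z-1)^2$. Let $d^{\mathcal D}=(\frac23,\frac13)$, $\pi=(1,0)$ and $W_{\max}=\frac32$. Their range is $[-\frac12,\frac12]$, while $\tilde Q_\pi=(-\frac12,1)$. The gap in (3) is $\frac12\mathbb E_{\mathcal D}[(\nu-\tilde Q_\pi)^2]$, which is at least $\frac1{24}$ on that range. The constant must therefore be enlarged for general $f$.

**Remark (extensions to $\alpha\le0$).** Replacing $(r,\alpha,\nu)$ by $(-r,-\alpha,-\nu)$ negates $J_f$, $J$, $L$ and $\tilde Q_\pi$. So all three theorems hold for $\alpha<0$, with the optimizations over $\nu$ and $\zeta$ reversed in direction.

For $\alpha=0$, relations (4)–(8) hold with $\tilde Q_\pi=Q_\pi$. They give Theorem 2 for $J_f$ and $L$, and Theorem 3 apart from item 1. In this case $L(Q_\pi,\cdot\,;\pi)$ is constant. Still, $w$ is the only max-min solution when $\mathcal H$ contains all bounded functions. To see this, let $\nu$ be the $Q$-function of the reward $r-\operatorname{sign}(w-\zeta)$. Then (4) reads $L=J_f(\pi)-\mathbb E_{\mathcal D}|\zeta-w|$.

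## 5 Related Work

The theorems proved here are due to Nachum et al. (2019b), whose change of variables comes from DualDICE (Nachum et al., 2019a). Nachum and Dai (2020) rederive the objectives by Fenchel–Rockafellar duality, and Yang et al. (2020) study a larger family of regularized Lagrangians. Duality explains how to discover such objectives. As a proof, it needs an auxiliary constrained program and a strong duality theorem, whose hypotheses must be checked on suitable function spaces when $S\times A$ is infinite. Identities (3) and (4) need neither. The integrand in (3) is a Fenchel–Young gap, and certifying optimality by the vanishing of such a gap is classical (Rockafellar, 1970).

The arguments closest to ours concern the unregularized problem. At $\alpha=0$, identity (4) is the product formula for the bias of a doubly robust estimator, given for state values by Tang et al. (2019). Jiang and Huang (2020) derive the unregularized AlgaeDICE Lagrangian from Bellman equations alone, and turn to Fenchel transformations for the regularized version. Our contribution is to carry this elementary approach through the whole regularized theorem. One half of double robustness survives as the equality in (6), and the tangent line turns the other half into the inequality.

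Zhan et al. (2022) and Huang and Jiang (2022) use saddle-point inequalities to identify solutions within restricted function classes, as Theorem 3 does. The latter also give the saddle point in closed form for finite spaces, fully supported data and strongly convex regularizers.

Lastly, policy gradients for nonlinear functions of the visitations are studied by Zhang et al. (2020) and Kumar et al. (2022). The latter obtain the formula in finite spaces by differentiating the visitation distribution, whereas (8) requires only its continuity. At $\alpha=0$, the bounds in (8) become the performance difference lemma of Kakade and Langford (2002). Bounding a change in value by saddle-point inequalities, and comparing gradients of touching functions, are standard devices behind envelope theorems (Milgrom and Segal, 2002).

## 6 Conclusion

Both AlgaeDICE objectives differ from the regularized return by the mean of an explicit scalar expression. The optimal value and the optimizers can be read from that expression, and the policy gradient follows by comparing two policies. The identities rest on the flow equation, and the optimum is attained because one linear Bellman equation has a solution.

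# Appendix

## A Proof Details

**Proof of Theorem 3.** By (6), $\sup_\zeta L\ge J_f(\pi)$ for every $\nu$, with equality at $\nu^*$. Likewise $\inf_\nu L\le J_f(\pi)$ for every $\zeta$, with equality at $w$. This proves the displayed equalities.

For item 1, either property of $\zeta$ implies $L(\nu^*,\zeta;\pi)=J_f(\pi)$. By (4), $\zeta$ then maximizes $g_{\nu^*}(z)=\alpha(zf'(w)-f(z))$ at almost every pair. For any maximizer $z$, the line $x\mapsto zx-f(z)$ lies below $f_*$ and touches it at $x=f'(w)$, so $z=f_*'(f'(w))$. The maximizer is thus unique, and $\zeta=w$.

For item 2, (6) shows that every solution of (5) in $\mathcal H$ is optimal. Conversely, let $\nu$ be optimal and put $h=\delta_\nu-\alpha f'(w)$, which is bounded. Then $t\mapsto L(\nu,w+th;\pi)$ is maximal at $t=0$, where its derivative is $\mathbb E_{\mathcal D}[h^2]$. So $h=0$ almost everywhere. ∎

**Theorem 2 in general spaces.** The original statement leaves the regularity of the policy implicit. We call $\pi_\theta$ *differentiable at $0$*, with score $\psi=\nabla\log\pi$, if there is a constant $K$ such that, for all small $\theta$ and every $s$,

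$$\|\pi_\theta(s)-\pi(s)\|_1\le K|\theta|,\qquad \|\pi_\theta(s)-(1+\theta\cdot\psi(s,\cdot))\,\pi(s)\|_1=o(|\theta|).$$

The remainder need not be uniform in $s$. In finite spaces this is ordinary differentiability.

These conditions imply $\mathbb E_{a\sim\pi(s)}|\theta\cdot\psi|\le K|\theta|$, so the remainder is at most $2K|\theta|$. By dominated convergence, for any fixed state distribution $m$ and uniformly in $\nu$,

$$\mathbb E_m[\Delta\nu]=\theta\cdot\mathbb E_{m\pi}[\nu\psi]+o(|\theta|)\,\|\nu\|_\infty. \tag{9}$$

*Continuity.* As operators on bounded functions, $\|P_{\pi_\theta}^t-P_\pi^t\|\le tK|\theta|$. The series for the visitations converges uniformly in $\theta$, so

$$\mathbb E_{\mathcal D}|w_\theta-w|=\|d^{\pi_\theta}-d^\pi\|_1\to0.$$

Since $f'$ is uniformly continuous on $[0,W_{\max}]$, it follows that $\mathbb E_{d^\pi}|\tilde r_\theta-\tilde r|\to0$. By (1), $\gamma^td^\pi P_\pi^t\le d^\pi$. So for each $t$,

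$$\gamma^t\,\mathbb E_{d^\pi}\big|P_{\pi_\theta}^t\tilde r_\theta-P_\pi^t\tilde r\big|\le tK|\theta|\,\|\tilde r_\theta\|_\infty+\mathbb E_{d^\pi}|\tilde r_\theta-\tilde r|\to0.$$

The series (2) also converges uniformly in $\theta$. Hence $\tilde Q_{\pi_\theta}$ is uniformly bounded and tends to $\tilde Q_\pi$ in $L^1(d^\pi)$.

*The two ends of (8).* By (9) and dominated convergence, the lower end is $\theta\cdot\mathbb E_{d^\pi}[\tilde Q_\pi\psi]+o(|\theta|)$. In the upper end, replacing $d^{\pi_\theta}$ by $d^\pi$ costs at most $\|d^{\pi_\theta}-d^\pi\|_1K|\theta|\,\|\tilde Q_\pi\|_\infty=o(|\theta|)$. Then (9) gives the same expansion.

*Fixed auxiliary variables.* For $L$, combine (7), (9) and the uniqueness remark. For $J$, the argument of $f_*$ is almost everywhere $f'(w)+\frac\gamma\alpha\mathbb E_{T(s,a)}[\Delta\nu^*]$. The second term is uniformly $O(|\theta|)$ and is differentiable at $0$ by (9). The convex function $f_*$ is finite, hence Lipschitz, near the compact interval $f'([0,W_{\max}])$. Dominated convergence therefore justifies the chain rule, and the touching argument of Section 3.2 applies. ∎

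### A.1 Extension to $\gamma=1$

Here $d^\pi$ is the invariant distribution of $P_\pi$, so (1) still holds. As in Nachum et al. (2019b), the chain has a mixing time $\tau$: every row of $P_\pi^\tau$ is within total variation distance $\frac14$ of $d^\pi$.

The objectives acquire a scalar $\lambda$, minimized together with $\nu$. It replaces the term $(1-\gamma)\mathbb E_{\mu_0\pi}[\nu]$, and the residual becomes $\delta_\nu=\mathcal B_\pi\nu-\nu-\lambda$.

**Theorem 4.** *Theorems 1–3 hold for $\gamma=1$, with $(\lambda,\nu)$ in place of $\nu$ and with (5) replaced by*

$$\nu=-\lambda-\alpha f'(w)+\mathcal B_\pi\nu. \tag{10}$$

*One solution is $\lambda^*=\mathbb E_{d^\pi}[\tilde r]$ together with $\tilde Q_\pi=\sum_{t\ge0}P_\pi^t(\tilde r-\lambda^*)$. After a constant shift, $\tilde Q_\pi$ takes values in $[-C_1\tau,C_1\tau]$, where $C_1=2R_{\max}+|\alpha|(f'(W_{\max})-f'(0))$.*

**Proof.** Invariance gives $\lambda=\mathbb E_{d^\pi}[r-\delta_\nu]$, so (3) and (4) are unchanged. For Theorems 1 and 3 it remains only to solve (10), which is a standard mixing estimate (see, e.g., Zurek and Chen, 2024).

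Write $\operatorname{osc}u=\sup u-\inf u$. The operator $P_\pi$ does not increase oscillation. The operator $P_\pi^\tau$ at least halves it, because any two of its rows are within total variation distance $\frac12$. The $t$-th term of the series has $d^\pi$-mean zero, and $\operatorname{osc}\tilde r\le C_1$, so

$$\|P_\pi^t(\tilde r-\lambda^*)\|_\infty\le\operatorname{osc}(P_\pi^t\tilde r)\le2^{-\lfloor t/\tau\rfloor}C_1.$$

The series thus converges uniformly, solves (10), and has oscillation at most $2C_1\tau$. Centering it preserves (10) and gives the stated range.

For Theorem 2, relations (7)–(9) are unchanged. For small $\theta$, any two rows of $P_{\pi_\theta}^\tau$ are within distance $\frac34$. So the series for $\tilde Q_{\pi_\theta}$ and the limit $d^{\pi_\theta}=\lim_t d^\pi P_{\pi_\theta}^t$ converge uniformly in $\theta$. The continuity argument above then applies with $\tilde r_\theta-\lambda^*_\theta$ in place of $\tilde r_\theta$.

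Finally, suppose $(\lambda,\nu)$ satisfies (10) $d^{\mathcal D}$-a.e. Averaging under $d^\pi$ gives $\lambda=\lambda^*$. Then $u=\nu-\tilde Q_\pi$ satisfies $u=P_\pi^tu$ $d^\pi$-a.e. for every $t$, so $u$ is $d^\pi$-a.e. constant. A constant does not affect the gradient, because the score has mean zero. ∎
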